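# A Martingale-Free Proof of Convergence for Parallel Doubly Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel, and Ribeiro, which updates random blocks of a parameter vector using random training samples. Their main theorem gives almost sure convergence under diminishing stepsizes and an $O(1/t)$ bound on the expected error. We prove it without martingale theory. The cube of the gradient norm has absolutely summable increments, so almost sure convergence follows by taking the expectation of one nonnegative series. No stopping time, maximal inequality, or crossing argument is needed. We recover the original rate constant, except at finitely many iterations following overly long initial steps, where an example shows that it can be false. The same argument gives convergence of the whole sequence for asynchronous RAPSA, for which the original paper obtains a convergent subsequence.

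## 1. Introduction

Fitting a model to $N$ training examples usually means choosing parameters $x\in\mathbb R^p$ that make the average loss small. With $f_n$ denoting the loss on example $n$, the target is

$$x^*:=\operatorname*{argmin}_{x}\ \frac1N\sum_{n=1}^N f_n(x). \tag{1}$$

For problems with large $N$ and $p$, Mokhtari, Koppel, and Ribeiro (2016), henceforth MKR, introduced RAPSA, which samples both coordinates and losses. Their main result is the first theorem of their Section 5.1. Its rate estimate comes from a scalar recursion. The harder claim is almost sure convergence for every stepsize sequence that is square summable but not summable. Three approaches to such claims are in common use.

The first builds a supermartingale from the objective error. MKR do this and invoke the supermartingale convergence theorem. Current treatments such as Weissmann (2026) use the theorem of Robbins and Siegmund (1971), which rests on Doob's convergence theorem. The most economical version known to us replaces Doob's theorem by Ville's maximal inequality (Neri, Pischke, and Powell, 2025). It still requires an auxiliary supermartingale, the stopping argument behind Ville's inequality, and a passage from tail probabilities to a limit.

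The second studies the gradient norm along sample paths (Bertsekas and Tsitsiklis, 2000; Orabona, 2020; Li and Milzarek, 2022). Martingale convergence controls the accumulated noise, and a separate argument excludes infinitely many crossings between two levels.

The third avoids martingales by applying a deterministic lemma on sequences (Alber, Iusem, and Solodov, 1998; Mairal, 2013, Lemma A.6). It needs increments bounded almost surely by a multiple of the stepsize. It therefore does not cover MKR's theorem, which assumes only a second moment.

Our proof adapts a device from control theory. A square integrable function $h$ on $[0,\infty)$ with bounded derivative tends to zero, because $(h^3)'=3h^2h'$ is integrable; see Tao (1997) and Farkas and Wegner (2016, Section 2). We observe that the discrete version needs only conditional moments of the increments. Its leading term is linear in the increment, and the remainder is summable along almost every path. This yields Lemma 3. The statement of that lemma also follows from Li and Milzarek (2022, Theorem 2.1), through the second approach above. Our contribution is its proof in two displayed inequalities, which we have not seen elsewhere.

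We recall the algorithm (Section 2), establish the main theorem and its constant stepsize companion (Section 3.1), and then allow delays (Section 3.2). The proof of the main theorem occupies Appendices A.1–A.4 and invokes none of the works above.

## 2. Random Parallel Stochastic Algorithm (RAPSA)

Let $\theta$ be a random sample, let $F(x):=\mathbb E_\theta f(x,\theta)$, and let $x^*$ minimize $F$. A uniform draw from the training set gives (1). As in MKR, sample gradients are unbiased: $\mathbb E_\theta\nabla f(x,\theta)=\nabla F(x)$.

Split $x$ into $B$ blocks $[x]_b$, and write $\nabla_b$ for the gradient in block $b$. Time is indexed by subscripts, so superscripts denote powers. The initial point $x_0$ and the stepsizes $\gamma_t\ge0$ are deterministic.

At iteration $t$, the $I$ processors receive a uniformly random set of $I$ distinct blocks. Each selected block $b$ is given a mini-batch $\Theta_{t,b}$ of $L$ samples, each distributed as $\theta$, and is updated by

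$$[x_{t+1}]_b=[x_t]_b-\frac{\gamma_t}{L}\sum_{\theta\in\Theta_{t,b}}\nabla_b f(x_t,\theta). \tag{2}$$

The other blocks stay fixed. The block selection, the collection of samples, and the history $\mathcal F_t$ preceding the iteration are independent. We write $r:=I/B$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.

## 3. Convergence Analysis

We follow the objective error and the gradient norm,

$$e_t:=F(x_t)-F(x^*),\qquad z_t:=\|\nabla F(x_t)\|,$$

under the following hypotheses.

**Assumption 1.** Each $f(\cdot,\theta)$ is differentiable, and $F$ is $m$-strongly convex with $m>0$.

**Assumption 2.** The gradient $\nabla F$ is $M$-Lipschitz.

**Assumption 3.** There is a constant $K$ such that $\mathbb E_\theta\|\nabla f(x_t,\theta)\|^2\le K$ almost surely for every $t$.

Assumption 3 is the inequality that MKR display and use. Their accompanying text asks for it at every point of $\mathbb R^p$. That version would make $\nabla F$ bounded, which contradicts strong convexity (Nguyen et al., 2018; see also (9) below), and the theorem would hold vacuously. We impose the bound only along the iterates, which is weaker and can be satisfied. For instance, suppose $\nabla f(x,\theta)$ is $\lambda x$ plus a term of norm at most $R$, as in regularized logistic regression, and $\lambda\gamma_t\le1$. Then (2) keeps $\|[x_t]_b\|\le\max\{\|[x_0]_b\|,R/\lambda\}$, and Assumption 3 holds.

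### 3.1 Convergence of RAPSA

The algorithm enters the analysis only through two moments of its step.

**Lemma 1.** *Under Assumption 3, the iterates (2) satisfy*

$$\mathbb E_t[x_{t+1}-x_t]=-r\gamma_t\nabla F(x_t),\qquad \mathbb E_t\|x_{t+1}-x_t\|^2\le rK\gamma_t^2. \tag{3}$$

*Proof.* See Appendix A.1.

These moments give the usual descent estimate. Both steps are standard and have counterparts in MKR.

**Proposition 2.** *Under Assumptions 1–3,*

$$\mathbb E_t e_{t+1}\le e_t-r\gamma_tz_t^2+\tfrac12rMK\gamma_t^2, \tag{4}$$

$$2me_t\le z_t^2,\qquad \|x_t-x^*\|\le 2z_t/m. \tag{5}$$

*Proof.* See Appendix A.2.

For square summable stepsizes, summing (4) gives $\sum_t\gamma_t\mathbb Ez_t^2<\infty$. The next lemma turns this into almost sure convergence.

**Lemma 3.** *Suppose $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Let $(z_t)$ be any nonnegative adapted process such that, for some constant $A\ge0$,*

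$$\sum_t\gamma_t\,\mathbb Ez_t^2<\infty,\qquad \mathbb E_t(z_{t+1}-z_t)^2\le A^2\gamma_t^2\quad\text{for all }t.$$

*Then $z_t\to0$ almost surely.*

*Proof.* See Appendix A.3.

The lemma asks nothing about the direction of the increments. Its only probabilistic tools are the Cauchy–Schwarz inequality and the interchange of an expectation with a nonnegative sum. We can now state the main theorem.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(i) If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $\|x_t-x^*\|^2\to0$ almost surely.*

*(ii) Let $\gamma_t=\gamma_0T/(t+T)$ with $T>0$ and $2mr\gamma_0T>1$, and set*

$$C:=\max\left\{\frac{rMK(\gamma_0T)^2}{4mr\gamma_0T-2},\ T\big(F(x_0)-F(x^*)\big)\right\}.$$

*Then*

$$\mathbb E[F(x_t)-F(x^*)]\le\frac{C}{t+T} \tag{6}$$

*for $t=0$ and for every $t\ge1$ with $2mr\gamma_{t-1}\le1$. At the finitely many remaining indices, if there are any,*

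$$\mathbb E[F(x_t)-F(x^*)]\le\tfrac12rMK\gamma_{t-1}^2. \tag{7}$$

*Proof.* See Appendix A.4.

The constant $C$ is exactly that of MKR. If $2mr\gamma_0\le1$, then (6) holds at every iteration. For arbitrary parameters in (ii), it holds at every iteration once $C$ is replaced by $\max\{C,\ rMK\gamma_0^2(T+1)/2\}$, because $(t+T)\gamma_{t-1}^2$ decreases in $t$.

MKR state (6) without excepting any index. The induction behind that statement multiplies an inequality by $1-2mr\gamma_t$, which may initially be negative. The following example shows that no proof can remove the exception under Assumption 3.

**Example.** Take $p=B=4$, $I=3$, $L=1$, and let $\theta$ be a uniform random sign. Put

$$f(x,\theta)=\tfrac12\|x\|^2+\theta\sum_{b=1}^4\int_0^{[x]_b}\max\{1-|v|,0\}\,dv .$$

These losses are convex with Lipschitz gradients, and $F(x)=\|x\|^2/2$, so $m=M=1$. Choose $x_0=0$, $\gamma_0=1$, and $T=2$. An update sends a coordinate $v\in[-1,1]$ to $(1-\gamma_t)v-\gamma_t\theta(1-|v|)\in[-1,1]$. On $[-1,1]^4$ every partial derivative of $f$ has magnitude at most $1$, so Assumption 3 holds with $K=4$. Here $2mr\gamma_0T=3$ and $C=3$. The first step moves three coordinates to $\pm1$. Hence $e_1=3/2$, whereas $C/(1+T)=1$. Thus (6) fails at $t=1$, and (7) holds there with equality.

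For completeness, we also recover MKR's result for a constant stepsize.

**Theorem 5.** *Let Assumptions 1–3 hold, let $\gamma_t=\gamma>0$, and put $\eta:=\gamma MK/(4m)$. Then $\liminf_t e_t\le\eta$ almost surely. If $2mr\gamma<1$, then also*

$$\mathbb Ee_t\le(1-2mr\gamma)^te_0+\eta. \tag{8}$$

*Proof.* See Appendix A.5.

### 3.2 Convergence of Asynchronous RAPSA

The asynchronous algorithm writes one block per iteration, so $r=1/B$, and evaluates the gradients in (2) at an older iterate $x_{t-\tau_t}$. As in MKR's analysis, the block and the samples are treated as fresh draws at the time of writing.

**Assumption 4.** The delay $\tau_t$ is $\mathcal F_t$-measurable, and $0\le\tau_t\le\min\{t,\Delta\}$ for a fixed integer $\Delta$.

A delay changes the mean of a step but preserves the bound on its second moment, so Lemma 3 remains available.

**Theorem 6.** *Let Assumptions 1–4 hold, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Then the asynchronous iterates satisfy $\|x_t-x^*\|^2\to0$ almost surely.*

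*Proof.* See Appendix B.

The corresponding almost sure statement in MKR's Section 5.2 is $\liminf_t\|x_t-x^*\|^2=0$. We do not revisit their asynchronous rate estimate.

## 4. Conclusions

Almost sure convergence of RAPSA follows from a telescoping sum and the finite total variation of $\|\nabla F(x_t)\|^3$. This removes the martingale theory from the analysis while keeping the second moment hypothesis and the full range of stepsizes. The rate in expectation follows from the classical induction, with a necessary correction after overly long initial steps. The almost sure argument also accommodates bounded delays.

## Appendix A. Proofs for Theorems 4 and 5

### A.1 Proof of Lemma 1

Condition on $\mathcal F_t$. Block $b$ is selected with probability $r$. If it is selected, its mini-batch gradient has mean $\nabla_bF(x_t)$. By convexity of the squared norm, that gradient has second moment at most $\mathbb E_\theta\|\nabla_bf(x_t,\theta)\|^2$. Collecting the blocks and applying Assumption 3 gives (3). ∎

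### A.2 Proof of Proposition 2

Assumption 2 gives

$$e_{t+1}\le e_t+\nabla F(x_t)^\top(x_{t+1}-x_t)+\tfrac M2\|x_{t+1}-x_t\|^2 .$$

Applying $\mathbb E_t$ and (3) proves (4). For any $x$, strong convexity, the Cauchy–Schwarz inequality, and completing the square give

$$0\le F(x)-F(x^*)\le\|\nabla F(x)\|\,\|x-x^*\|-\frac m2\|x-x^*\|^2\le\frac{\|\nabla F(x)\|^2}{2m}. \tag{9}$$

This chain contains both claims in (5). ∎

### A.3 Proof of Lemma 3

Put $\delta_t:=|z_{t+1}-z_t|$. By the Cauchy–Schwarz inequality, $\mathbb E_t\delta_t\le A\gamma_t$. Since $z_t$ is $\mathcal F_t$-measurable,

$$\mathbb E\sum_t\big(\gamma_tz_t^2+z_t^2\delta_t+\delta_t^2\big)\le(1+A)\sum_t\gamma_t\mathbb Ez_t^2+A^2\sum_t\gamma_t^2<\infty .$$

The series on the left is therefore finite almost surely. On any path where it is finite, $\delta_t\to0$, so the right side of

$$|z_{t+1}^3-z_t^3|\le3(z_t+\delta_t)^2\delta_t\le6z_t^2\delta_t+6\delta_t^3$$

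is summable. Hence $z_t^3$ converges, and so does $z_t$. The limit is zero because $\sum_t\gamma_tz_t^2<\infty$ and $\sum_t\gamma_t=\infty$. ∎

### A.4 Proof of Theorem 4

*Almost sure convergence.* Take expectations in (4) and telescope. Since $e_t\ge0$,

$$r\sum_t\gamma_t\mathbb Ez_t^2\le e_0+\tfrac12rMK\sum_t\gamma_t^2<\infty .$$

Also $|z_{t+1}-z_t|\le M\|x_{t+1}-x_t\|$. By (3), Lemma 3 applies with $A=M\sqrt{rK}$. Thus $z_t\to0$ almost surely, and (5) proves (i).

*Rate.* We use the classical induction (cf. Chung, 1954; Nemirovski et al., 2009). Write $u_t:=\mathbb Ee_t$, $c:=2mr\gamma_0T$, and $\beta:=rMK(\gamma_0T)^2/2$, so that $\beta\le(c-1)C$ and $u_0\le C/T$. With $s=t+T$, (4) and (5) give

$$u_{t+1}\le\Big(1-\frac cs\Big)u_t+\frac\beta{s^2}. \tag{10}$$

If $s\ge c$ and $u_t\le C/s$, then

$$u_{t+1}\le\frac{C(s-c)+C(c-1)}{s^2}=\frac{C(s-1)}{s^2}\le\frac C{s+1}. \tag{11}$$

This completes the proof when $T\ge c$, that is, when $2mr\gamma_0\le1$.

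*Long initial steps.* Suppose $T<c$, and let $k\ge1$ be the first index with $k+T\ge c$. The exceptional indices in (ii) are $1,\dots,k$. For $t<k$ the coefficient of $u_t$ in (10) is negative, so $u_{t+1}\le\beta/(t+T)^2$. This is (7).

Now put $s=k+T$ and $y=s(c-1)/(s-1)$. Inserting $u_k\le\beta/(s-1)^2$ into (10) gives

$$u_{k+1}\le\frac{\beta(s-c)}{s(s-1)^2}+\frac\beta{s^2}=\frac\beta{c-1}\cdot\frac{y(2s-1-y)}{s^3}\le\frac{C(s-\frac12)^2}{s^3}\le\frac C{s+1}.$$

The last step uses $(s+1)(s-\frac12)^2=s^3-\frac34s+\frac14\le s^3$. So (6) holds at $k+1$, and (11) carries it to all later indices. ∎

### A.5 Proof of Theorem 5

Put $a:=2mr\gamma$. By (4) and (5),

$$\mathbb E_te_{t+1}\le e_t-a(e_t-\eta). \tag{12}$$

For $a<1$, taking expectations and iterating gives $\mathbb Ee_t-\eta\le(1-a)^t(e_0-\eta)$, which implies (8).

For the almost sure claim we use the drift argument of Foster (1953). Fix $n\ge0$ and $\varepsilon>0$. For $t\ge n$, let $G_t$ be the event that $e_j\ge\eta+\varepsilon$ for all $n\le j<t$. Since $G_{t+1}\in\mathcal F_t$ and $G_{t+1}\subseteq G_t$, (12) yields

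$$\mathbb E[\mathbf 1_{G_{t+1}}e_{t+1}]\le\mathbb E[\mathbf 1_{G_t}e_t]-a\varepsilon\,\mathbb P(G_{t+1}).$$

Telescoping gives $\sum_t\mathbb P(G_t)<\infty$, so $\bigcap_tG_t$ has probability zero. The union of these null events over $n$ and rational $\varepsilon>0$ contains $\{\liminf_te_t>\eta\}$. ∎

## Appendix B. Proof of Theorem 6

Put $\hat x_t:=x_{t-\tau_t}$. The argument of Appendix A.1 gives (3) with $\nabla F(\hat x_t)$ in place of $\nabla F(x_t)$. The difference $x_t-\hat x_t$ is a sum of at most $\Delta$ of the most recent steps, so

$$\sum_t\mathbb E\|x_t-\hat x_t\|^2\le\Delta\sum_t\ \sum_{j=\max\{0,t-\Delta\}}^{t-1}\mathbb E\|x_{j+1}-x_j\|^2\le\Delta^2rK\sum_j\gamma_j^2<\infty .$$

By Assumption 2,

$$\nabla F(x_t)^\top\nabla F(\hat x_t)\ge z_t^2-Mz_t\|x_t-\hat x_t\|\ge\tfrac12z_t^2-\tfrac12M^2\|x_t-\hat x_t\|^2 .$$

The smoothness inequality of Appendix A.2 now gives

$$\mathbb Ee_{t+1}\le\mathbb Ee_t-\tfrac12r\gamma_t\mathbb Ez_t^2+\tfrac12rM^2\gamma_t\mathbb E\|x_t-\hat x_t\|^2+\tfrac12rMK\gamma_t^2 .$$

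The stepsizes are bounded, so the last two terms are summable. Telescoping yields $\sum_t\gamma_t\mathbb Ez_t^2<\infty$. Lemma 3 with $A=M\sqrt{rK}$ gives $z_t\to0$ almost surely, and (9) gives $x_t\to x^*$. ∎
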